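# Large-time transportation inequalities for stochastic differential equations with multiplicative fractional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multidimensional equations driven by a fractional Brownian motion with Hurst parameter $H>1/2$. The coefficients are smooth with bounded derivatives, the diffusion matrix is bounded, and the drift is linearly confining at infinity. No contractivity is assumed. Under a controllability condition, satisfied in particular by all elliptic equations, we prove a $T_1$ inequality on path space for weighted Hamming metrics. Its constant is of the order of the variance of the Wiener integral of the weights, which is optimal when the diffusion matrix is injective. Time averages of measurable functions of linear growth therefore satisfy a Hoeffding inequality with speed $T^{2-2H}$. We also show that $T_2$ can fail for arbitrarily small elliptic perturbations of a contractive linear equation.

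## 1. Introduction

Let $B=(B^1,\dots,B^m)$ be a fractional Brownian motion (fBm) with Hurst parameter $H\in(1/2,1)$. Its coordinates are independent centered Gaussian processes, null at $0$, with $\mathbb E|B^j_t-B^j_s|^2=|t-s|^{2H}$. We study the equation in $\mathbb R^d$
$$
X_t=x+\int_0^t b(X_s)\,ds+\int_0^t\sigma(X_s)\,dB_s, \tag{1}
$$
where the last term is a Young integral [25]. The law of $X$ is denoted by $\mathbb P_x$.

The ergodic theory of (1) began with Hairer [16], for constant $\sigma$. Uniqueness of the stationary solution for elliptic and hypoelliptic multiplicative noise was obtained in [18, 19], and rates of convergence can be found in [10, 20]. Our question is how unlikely it is for a long trajectory to deviate from its average behavior.

Transportation inequalities answer such questions. Write $W_p^D$ for the Wasserstein distance of order $p$ built on a metric $D$, and $\mathbf H$ for relative entropy. A probability measure $\mu$ satisfies $T_p(C)$ if
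$$
W_p^D(\nu,\mu)\le\sqrt{2C\,\mathbf H(\nu|\mu)}\qquad\text{for every probability measure }\nu .
$$
Marton [22] used these inequalities for contracting Markov chains, and Djellout, Guillin and Wu [11] for diffusions. Dedecker and Gouëzel [9] showed that, for Markov chains, Gaussian concentration of functionals with bounded differences requires only geometric ergodicity.

For (1), the large-time problem was raised by Saussereau [28]. He proved $T_2$ when $\sigma$ does not depend on the state, and for scalar equations that reduce to this case. For a strictly contractive drift he deduced a deviation bound $\exp(-r^2T^{2-2H}/K)$ for time averages of Lipschitz functions. Varvenne [30] treated discrete observations and all $H\in(0,1)$, again with additive noise and a contractive drift, and described a more general framework as elusive; see also [4]. Amorino, Nualart, Panloup and Sieber [1] allow a small amount of expansion on a compact set. For additive noise, they bound the variance of bounded time averages by a multiple of $T^{2H-2+\varepsilon}$. For multiplicative noise, Riedel [27] proved $T_p$ with $p<2$ on a fixed time interval, and adapted inequalities for scalar equations on a fixed interval appear in [3].

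We know of no earlier large-time Gaussian concentration inequality for (1) with a general diffusion matrix. Here we prove one, allowing any dimension, multiplicative and degenerate noise, and drifts with several wells. It is a long-memory counterpart of the theorem of [9]. We also show that it cannot be reached through $T_2$, as it was in [28], because $T_2$ is false in this setting.

The proof does not condition on the past of the noise. Instead, we split $B$ into a sequence of independent small fBms, one on each unit interval, and an independent Gaussian remainder. Given the remainder, $X$ is a Markov chain in a random environment. A change of measure moves the environment, but this displacement can be charged to the independent pieces, interval by interval. Mixing estimates are therefore needed only for an environment with its original law, and no bound on the derivative of the flow is used.

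Section 2 states the results and Section 3 draws their large-time consequences. Section 4 concerns deterministic equations. The probabilistic proofs are in Section 5, and Section 6 comments on their scope. A covariance estimate is proved in the Appendix.

## 2. Main results

Fix $1/2<\beta<\alpha<H$, and write $\|\cdot\|_\beta$ for the Hölder seminorm. Let $E_t$ be the closure for $\|\cdot\|_\beta$ of the smooth paths $[0,t]\to\mathbb R^m$ that vanish at $0$. Its elements are called *controls*. We put $E=E_1$ and identify $E_n$ with $E^n$ by taking increments on unit intervals. Let $\Phi_t(x,w)$ be the solution of (1) at time $t$ when $B$ is replaced by the control $w$.

Our assumptions are the following.

- **H1(a)** The functions $b,\sigma$ are $C^\infty$, their derivatives of every order $\ge1$ are bounded, and $\sigma$ is bounded.
- **H1(b)** There are $\kappa,\kappa_0>0$ such that $\langle b(x),x\rangle\le\kappa_0-\kappa|x|^2$ for all $x$.
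- **H2(a)** For all $x,y$ there are $t>0$ and $w,w'\in E_t$ such that $\Phi_t(x,w)=\Phi_t(y,w')$.
- **H2(b)** For every $x$ there are $t>0$ and $w\in E_t$ such that $D_w\Phi_t(x,w):E_t\to\mathbb R^d$ is onto.

Throughout, $K$ denotes a finite constant that may change from line to line. Unless otherwise stated, it depends only on $H,b,\sigma$ and the fixed exponents.

For a path $\gamma\in C(0,n;\mathbb R^d)$, let $\gamma^{[k]}=(\gamma_{k+t})_{t\in[0,1]}$ be its $k$th block. Given weights $c=(c_0,\dots,c_{n-1})\in(0,\infty)^n$, define the metric
$$
D_c(\gamma,\tilde\gamma)=\sum_{k=0}^{n-1}c_k\,\mathbf 1_{\{\gamma^{[k]}\ne\tilde\gamma^{[k]}\}}\big(1+\|\gamma^{[k]}\|_\infty+\|\tilde\gamma^{[k]}\|_\infty\big).
$$
It dominates both the weighted Hamming distance and $\sum_kc_k\|\gamma^{[k]}-\tilde\gamma^{[k]}\|_\infty$. We measure the weights by
$$
\|c\|_H^2=\operatorname{Var}\Big(\sum_kc_k(B^1_{k+1}-B^1_k)\Big)=\sum_{k,l}r_{kl}\,c_kc_l,\qquad r_{kl}\asymp(1+|k-l|)^{2H-2}.
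$$
In particular, $\|(1,\dots,1)\|_H=n^H$.

**Theorem 1.** *Assume (H1) and (H2). There is a constant $K$ such that the following hold for all $n\ge1$, all weights $c$ and all $x,y\in\mathbb R^d$.*

*(a) On $(C(0,n;\mathbb R^d),D_c)$, the law $\mathbb P_x$ satisfies $T_1(C)$ with*
$$
C=K\big(\|c\|_H+|x|\max_kc_k\big)^2 .
$$

*(b) $W_1^{D_c}(\mathbb P_x,\mathbb P_y)\le K(1+|x|+|y|)\max_kc_k$.*

*(c) The law of $X_t$ converges to a probability measure $\pi_\infty$ that does not depend on $x$. For every Borel function $V$ with $|V(z)|\le1+|z|$,*
$$
\int_0^\infty|\mathbb EV(X_t)-\pi_\infty(V)|\,dt\le K(1+|x|).
$$

Let $\sigma_1,\dots,\sigma_m$ be the columns of $\sigma$. We say that *Hörmander's condition* holds at $x$ if the $\sigma_j$ and the brackets $[U_1,[U_2,\dots[U_k,\sigma_j]\dots]]$, with $U_i\in\{b,\sigma_1,\dots,\sigma_m\}$, span $\mathbb R^d$ at $x$.

**Proposition 2.** *Under (H1), each of the following conditions implies (H2).*

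*(i) The matrix $\sigma(x)$ has rank $d$ for every $x$.*

*(ii) Hörmander's condition holds at one point $x_*$, and any two points can be steered into any neighborhood of $x_*$ at a common time.*

*(iii) The functions $b,\sigma$ are real analytic and H2(a) holds.*

Theorem 1 applies, for instance, to the kinetic equation
$$
dq=p\,dt,\qquad dp=(-q-p+G(q))\,dt+\Sigma(q,p)\,dB,
$$
where $G$ and $\Sigma$ are bounded with all their derivatives and $\Sigma$ is invertible. Indeed, (ii) holds, and so does H1(b) after a linear change of variables.

The next result shows that the constant and the hypothesis (H2) are the right ones.

**Theorem 3.** *Assume (H1).*

*(a) Suppose that $\sigma(z)$ is injective for every $z$. If $\mathbb P_x$ satisfies $T_1(C)$ for $D_c$, then $C\ge\|c\|_H^2/(2\pi)$.*

*(b) Suppose that $b,\sigma$ are real analytic. Then the conclusions of Theorem 1, taken together, hold if and only if H2(a) holds.*

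We now turn to $T_2$. Let $d_2$ and $d_\infty$ be the $L^2$ and uniform metrics on $C(0,T;\mathbb R^d)$.

**Theorem 4.** *Let $d=m=2$. There are $t_*=t_*(H)<\infty$ and a function $f:\mathbb R^2\to[0,1]$, with bounded derivatives of all orders, with the following property. For every $\varepsilon>0$ and $T>t_*$, the law $\mathbb P_0$ associated with*
$$
b(x)=\begin{pmatrix}-x_1\\-x_2-x_1/2\end{pmatrix},\qquad\sigma(x)=\begin{pmatrix}1&0\\\varepsilon f(x)&1\end{pmatrix}
$$
*satisfies $T_2(C)$ on $C(0,T;\mathbb R^2)$ for no finite $C$, either for $d_2$ or for $d_\infty$.*

This equation is uniformly elliptic, so Theorem 1 applies to it. Its drift satisfies $\langle b(x)-b(y),x-y\rangle\le-\frac34|x-y|^2$. For $\varepsilon=0$, the law satisfies $T_2(KT^{2H-1})$ for $d_2$ by [28]. For Brownian noise and small $\varepsilon$, it satisfies $T_2$ for $d_2$ uniformly in $T$ by [11, Section 5].

## 3. Large-time behavior of the solution

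If $\mu$ satisfies $T_1(C)$ and $F$ is measurable and $1$-Lipschitz, then (see [5])
$$
\int e^{\lambda(F-\mu(F))}d\mu\le e^{C\lambda^2/2},\qquad\mu\big(|F-\mu(F)|>r\big)\le2e^{-r^2/(2C)}. \tag{2}
$$

**Corollary 5.** *Assume (H1) and (H2).*

*(a) Let $F$ be a Borel functional with $|F(\gamma)-F(\tilde\gamma)|\le D_c(\gamma,\tilde\gamma)$. For all $r>0$,*
$$
\mathbb P\big(|F(X)-\mathbb EF(X)|>r\big)\le2\exp\Big(-\frac{r^2}{K(\|c\|_H+|x|\max_kc_k)^2}\Big).
$$

*(b) Let $V$ be a Borel function with $|V(z)|\le1+|z|$. For all $T\ge1$ and $r>0$,*
$$
\mathbb P\Big(\Big|\frac1T\int_0^TV(X_t)\,dt-\pi_\infty(V)\Big|>r\Big)\le2\exp\Big(-\frac{r^2\,T^{2-2H}}{K(1+|x|T^{-H})^2}\Big). \tag{3}
$$

*Proof.* Part (a) follows from (2) and Theorem 1(a). For (b), apply (a) to $F=\int_0^TV(\gamma_t)dt$, with $n=\lceil T\rceil$ and $c_k=2$. By Theorem 1(c), $|\mathbb EF(X)-T\pi_\infty(V)|\le K(T^H+|x|)$. This shift is absorbed by enlarging $K$. ∎

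**Remarks.** (i) We have $\|c\|_H\le K(\sum_kc_k^{1/H})^H$ by [23]. Thus McDiarmid's bounded differences inequality holds for $X$, with the $\ell^2$ norm of the weights replaced by their $\ell^{1/H}$ norm.

(ii) Part (a) also covers discrete averages and suprema of time averages over countable classes of functions $V$ as in (b). An example is the $W_1$ distance between the occupation measure and $\pi_\infty$.

(iii) The speed in (3) cannot be improved. If $\sigma\ne0$ is constant, then $\int_0^Tb(X_t)dt=X_T-x-\sigma B_T$, and $X_T$ is bounded in $L^2$ by Lemma 6 below.

## 4. Deterministic equations driven by Hölder paths

Under H1(a), the map $\Phi_t$ is continuously differentiable on $\mathbb R^d\times E_t$. With $z_r=\Phi_r(x,w)$, the matrix $J_r=D_x\Phi_r(x,w)$ is invertible and
$$
D_w\Phi_t(x,w)h=J_t\int_0^tJ_r^{-1}\sigma(z_r)\,dh_r . \tag{4}
$$
See [25, 26] and [14, Chapter 11]. Differentiability is a local property, so $b$ may be truncated when applying these references.

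The next estimate is linear in the regular part of the control. Its proof counts intervals of small variation, as in Cass, Litterer and Lyons [8].

**Lemma 6.** *Assume (H1). Let $w,h\in E_T$, with $h$ absolutely continuous. For $t\le T$,*
$$
|\Phi_t(x,w+h)|\le e^{-\kappa t/2}|x|+K_T\big(1+\|w\|_\beta^2+\|\dot h\|_{L^1}\big).
$$

*Proof.* Put $p=1/\beta<2$ and $z_t=\Phi_t(x,w+h)$. Let $\|\cdot\|_{p,I}$ denote $p$-variation on $I$. Young's inequality gives
$$
\Big\|\int u\,dg\Big\|_{p,I}\le K(\|u\|_\infty+\|u\|_{p,I})\|g\|_{p,I}. \tag{5}
$$
Call $I=[s,s+\tau]$ *short* if $\tau\le\varepsilon_0$ and $\|w+h\|_{p,I}\le\varepsilon_0$. On a short interval,
$$
\|z\|_{p,I}\le K\tau(1+|z_s|+\|z\|_{p,I})+K\varepsilon_0(1+\|z\|_{p,I}).
$$
For small $\varepsilon_0$, and with $K$ independent of $\varepsilon_0$, it follows that
$$
\|z\|_{p,I}\le K(1+\tau|z_s|). \tag{6}
$$
Hence $|z_{s+\tau}-z_s-\tau b(z_s)|\le K\varepsilon_0(1+\tau|z_s|)$. By (H1),
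$$
|z_s+\tau b(z_s)|^2\le(1-2\kappa\tau+K\tau^2)|z_s|^2+K .
$$
We may therefore fix $\varepsilon_0$ so that $|z_{s+\tau}|\le e^{-\kappa\tau/2}|z_s|+K$ on every short interval.

Since $\|w+h\|_{p,I}\le\|w\|_\beta\tau^\beta+\int_I|\dot h|$, the interval $[0,t]$ splits into at most $K_T(1+\|w\|_\beta^{p}+\|\dot h\|_{L^1})$ short intervals. Iterating proves the lemma. ∎

*Proof of Proposition 2.* In case (i), the segment from $x$ to any point is a controlled trajectory, and (4) is onto.

For the other cases, we recall why Hörmander's condition at $x$ gives H2(b) at $x$. The argument is classical in control theory; see [29]. Let $O$ be the open set where the condition holds. By (4), the range of $D_w\Phi_t$ is $J_tS_t$, where
$$
S_t=\operatorname{span}\{J_r^{-1}\sigma_j(z_r):r\le t,\ j\le m\}.
$$
Among the pairs $(t,w)$ whose trajectory stays in $O$, choose one that maximizes $\dim S_t$. Let $v\perp S_t$. By maximality, $\langle v,J_r^{-1}\sigma_j(z_r)\rangle=0$ along every sufficiently brief piecewise linear continuation of $w$. Differentiating at $0$ in the lengths of the pieces gives
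$$
\big\langle v,J_t^{-1}[U_1,[\dots[U_k,\sigma_j]\dots]](z_t)\big\rangle=0
$$
for all $k\ge0$ and all $U_i=b+\sigma u_i$, $u_i\in\mathbb R^m$. These vectors span $\mathbb R^d$, so $v=0$.

In case (ii), take $(t,w)$ such that $D_w\Phi_t(x_*,w)$ is onto. By the implicit function theorem, every point near $x_*$ is steered to $\Phi_t(x_*,w)$ in time $t$, by a control at which the derivative is onto. Concatenation gives (H2).

In case (iii), consider the Lie algebra generated by $\partial_t+b,\sigma_1,\dots,\sigma_m$ on $\mathbb R\times\mathbb R^d$. Nagano's theorem [24] partitions this space into connected immersed submanifolds, the leaves, whose tangent spaces are given by that algebra. The equation can be solved locally, in both time directions, inside a leaf. By uniqueness, each curve $(t,\Phi_t(x,w))$ stays in one leaf.

By H2(a), all points $(0,x)$ lie in the same leaf. Following the flow of $b$ shows that this leaf contains $[0,\infty)\times\mathbb R^d$, so it has dimension $d+1$. This is Hörmander's condition at every point, and H2(b) follows. ∎

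## 5. Proofs of the theorems

### 5.1. The inequality $T_1$

#### Preliminaries

For a step function $\varphi$ with values in $\mathbb R^m$, put
$$
\|\varphi\|_{\mathcal H}^2=\operatorname{Var}\int\varphi\cdot dB=H(2H-1)\iint\varphi(s)\cdot\varphi(t)\,|t-s|^{2H-2}ds\,dt .
$$
On $[0,T]$ we have $\|\varphi\|_{\mathcal H}^2\le2HT^{2H-1}\|\varphi\|_{L^2}^2$. Consequently, for $c\in[0,\infty)^n$,
$$
\sum_kc_k^2\le\|c\|_H^2\le2n^{2H-1}\sum_kc_k^2. \tag{7}
$$
Let $\mu$ be the law of fBm on $E$, and $|\cdot|_\mu$ its Cameron–Martin norm:
$$
|h|_\mu=\sup\Big\{\int_0^1\varphi\cdot dh:\ \varphi\text{ a step function},\ \|\varphi\|_{\mathcal H}\le1\Big\}.
$$
It follows that $\|h\|_\alpha+\|\dot h\|_{L^2}\le K|h|_\mu$.

We use three known inequalities. In the first two, $\mu'$ is a centered Gaussian measure on a separable Banach space, with Cameron–Martin unit ball $\mathcal K$.

- **Borell's inequality** [7]. If $\mu'(A)\ge1/2$, then $\mu'(A+r\mathcal K)\ge1-e^{-r^2/2}$.
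- **Talagrand's inequality** ([12]; [27, Theorem 1.2]). The measure $\mu'$ satisfies $T_2(1)$ for the Cameron–Martin distance.
- **The weighted Pinsker inequality** [6]. For probability measures $\nu,\nu'$ and a measurable $g\ge0$,
$$
\int g\,d|\nu-\nu'|\le\Big(2+2\log\int e^{g^2}d\nu'\Big)^{1/2}\sqrt{\mathbf H(\nu|\nu')}.
$$

For $z\in E$, define the upper semicontinuous function
$$
N(z)=1+\inf_h\big(\|z-h\|_\beta^2+|h|_\mu\big).
$$
Borell's inequality gives $\int e^{N^2/4}d\mu<\infty$. The weighted Pinsker inequality and the variational formula for entropy then give, for every $\nu$,
$$
\int N\,d|\nu-\mu|\le K\sqrt{\mathbf H(\nu|\mu)},\qquad\int N^2d\nu\le K\big(1+\mathbf H(\nu|\mu)\big). \tag{8}
$$

#### Splitting the noise

Extracting an independent component from a Gaussian field is a familiar device in statistical mechanics; see, for instance, [2]. Here the component must have the same local Cameron–Martin space as $B$.

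**Lemma 7.** *There are $\delta\in(0,1)$ and a stationary centered Gaussian sequence $R=(R_k)_{k\ge0}$ in $E$ with the following properties.*

*(a) If the $Z_k$ are i.i.d. with law $\mu$ and independent of $R$, then $(R_k+\delta Z_k)_k$ has the law of $(B_{k+\cdot}-B_k)_k$. Each $R_k$ has the law of $\sqrt{1-\delta^2}\,Z_0$.*

*(b) Let $|\cdot|_R$ be the Cameron–Martin norm of $(R_0,\dots,R_{n-1})$. For $h\in E^n$ with $|h|_R<\infty$ and $c\in[0,\infty)^n$,*
$$
\sum_kc_k|h_k|_\mu\le K\|c\|_H\,|h|_R . \tag{9}
$$

*Proof.* By Lemma 11(a) in the Appendix, the covariance of $(B_{k+\cdot}-B_k)_k$ minus that of $(\delta Z_k)_k$ is nonnegative definite. Let $R$ be centered Gaussian with this covariance. Within one block it is a multiple of an fBm, so it has a version with values in $E$. This proves (a).

Let $\varphi_k$ be step functions on $[0,1]$ with $\|\varphi_k\|_{\mathcal H}\le1$. The covariance of $R$ is dominated by that of the increments of $B$. Lemma 11(b) therefore gives
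$$
\operatorname{Var}\Big(\sum_kc_k\int\varphi_k\cdot dR_k\Big)\le K\|c\|_H^2 .
$$
Hence $\sum_kc_k\int\varphi_k\cdot dh_k\le K\|c\|_H|h|_R$. Take the supremum over the $\varphi_k$. ∎

From now on, $B$ is built from $R$ and $Z$. The next lemma realizes any change of measure while keeping the law of $R$ unchanged.

**Lemma 8.** *Let $\mathbb Q$ be a probability measure on $C(0,n;\mathbb R^d)$ with $\mathsf h=\mathbf H(\mathbb Q|\mathbb P_x)\in(0,\infty)$. On some space with a filtration $(\mathcal G_k)$, there are $E$-valued variables $R_k,\zeta_k$, $k<n$, such that:*

*(i) $R$ is $\mathcal G_0$-measurable and has the law given in Lemma 7, and $\zeta_k$ is $\mathcal G_{k+1}$-measurable;*

*(ii) the solution started at $x$ and driven by $(R_k+\delta\zeta_k)_k$ has law $\mathbb Q$;*

*(iii) if $\nu_k$ is the conditional law of $\zeta_k$ given $\mathcal G_k$ and $\eta_k=\sqrt{\mathbf H(\nu_k|\mu)}$, then*
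$$
\sum_kc_k\|\eta_k\|_{L^2}\le K\|c\|_H\sqrt{\mathsf h}\qquad\text{for all }c\in[0,\infty)^n. \tag{10}
$$

*Proof.* Let $(R',Z')$ have density $\frac{d\mathbb Q}{d\mathbb P_x}(X)$ with respect to the law of $(R,Z)$. The solution driven by $R'+\delta Z'$ has law $\mathbb Q$. Let $e_k^2$ be the entropy, relative to $\mu$, of the law of $Z_k'$ given $R',Z'_0,\dots,Z'_{k-1}$. The chain rule gives
$$
\mathsf h=\mathbf H\big(\operatorname{Law}(R')\,|\,\operatorname{Law}(R)\big)+\sum_k\mathbb Ee_k^2 .
$$
By Talagrand's inequality, we can couple $R'$ with a copy of $R$ so that $h=R'-R$ satisfies $\mathbb E|h|_R^2\le3\mathsf h$. We take this copy conditionally independent of $Z'$ given $R'$. Set
$$
\mathcal G_k=\sigma(R,R',Z_0',\dots,Z_{k-1}'),\qquad\zeta_k=Z_k'+h_k/\delta .
$$
Then (i) and (ii) hold.

Let $\nu^g$ be the translate of a measure $\nu$ by a Cameron–Martin vector $g$, and let $\hat g$ be the associated Wiener integral. The Cameron–Martin formula and the variational formula for entropy give
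$$
\mathbf H(\nu^g|\mu)=\mathbf H(\nu|\mu)+\int\hat g\,d\nu+\tfrac12|g|_\mu^2\le2\mathbf H(\nu|\mu)+|g|_\mu^2 .
$$
Thus $\eta_k\le\sqrt2\,e_k+|h_k|_\mu/\delta$. By Cauchy–Schwarz and (7), $\sum_kc_k\|e_k\|_{L^2}\le\|c\|_H\sqrt{\mathsf h}$.

For the other term, put $m_k=(\mathbb E|h_k|_\mu^2)^{1/2}$, which is finite by (9). Put $c_k'=c_k|h_k|_\mu/m_k$, with $c'_k=0$ if $m_k=0$. Since $\mathbb E[c_k'c_l']\le c_kc_l$ and $r_{kl}\ge0$, we have $\mathbb E\|c'\|_H^2\le\|c\|_H^2$. Applying (9) pathwise gives
$$
\sum_kc_km_k=\mathbb E\sum_kc_k'|h_k|_\mu\le K\,\mathbb E\big[\|c'\|_H|h|_R\big]\le K\|c\|_H\sqrt{\mathsf h}.\qquad∎
$$

#### The chain in its environment

Let $\Psi(x,w)$ be the solution path on $[0,1]$ started at $x$ and driven by $w\in E$. Put
$$
\theta=e^{-\kappa/2},\qquad\Lambda(x)=1+|x|,\qquad A_k=1+\|R_k\|_\alpha^2 .
$$
The $A_k$ are identically distributed and have moments of all orders. Since $N(R_k+\delta z)\le2A_kN(z)$, Lemma 6 gives
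$$
|\Psi(x,R_k+\delta z)_t|\le\theta^t|x|+KA_kN(z),\qquad0\le t\le1. \tag{11}
$$
Given $R$, the sequence $(X_k)$ is a Markov chain. Let $P_{k,j}$ be its transition kernel from time $k$ to time $j$. By (11), for some constant $K_0$,
$$
P_{k,k+1}\Lambda\le\theta\Lambda+K_0A_k . \tag{12}
$$
For a signed measure $\nu$ and a weight $g$, write $\|\nu\|_g=\int g\,d|\nu|$. Thus $\|\nu\|_1$ is the total variation norm.

**Lemma 9.** *For every $L$ there is an integer $\ell$ with the following property. For every $M$ there is $\varepsilon\in(0,1)$ such that, whenever $A_k,\dots,A_{k+\ell-1}\le M$ and $|x|,|y|\le L$,*
$$
\|P_{k,k+\ell}(x,\cdot)-P_{k,k+\ell}(y,\cdot)\|_1\le2-2\varepsilon .
$$

*Proof.* Take $k=0$ and fix $x_0,y_0$. Steer these points together by H2(a), append a control given by H2(b), and continue with a constant control up to an integer time $\ell_0$. This gives controls $u,u'$ with $\Phi_{\ell_0}(x_0,u)=\Phi_{\ell_0}(y_0,u')=:z$, at which both derivatives are onto.

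The Cameron–Martin space of $W=\delta(Z_0,\dots,Z_{\ell_0-1})$ contains the blockwise smooth controls, by (19) in the Appendix. It is therefore dense, and $W$ has full support. Choose orthonormal vectors $e_1,\dots,e_d$ of this space on whose span $D_w\Phi_{\ell_0}(x_0,u)$ is invertible. Write $W=W^\perp+\xi\cdot e$, with $\xi$ standard Gaussian in $\mathbb R^d$ and independent of $W^\perp$.

The inverse function theorem with parameters provides open neighborhoods $O$ of $x_0$ and $\mathcal U$ of $u$, a ball $D$ centered at $z$, and $\varepsilon_1>0$ such that
$$
\operatorname{Leb}\{v\in\mathbb R^d:|v|<1,\ \Phi_{\ell_0}(x,w+v\cdot e)\in S\}\ge\varepsilon_1\operatorname{Leb}(S)
$$
for all $x\in O$, $w\in\mathcal U$ and Borel sets $S\subset D$. None of these objects depends on $M$.

The environments $r$ with $1+\|r_i\|_\alpha^2\le M$ for $i<\ell_0$ form a compact subset of $E^{\ell_0}$. On it, the positive lower semicontinuous function $r\mapsto\mathbb P(r+W\in\mathcal U)$ is at least some $2\varepsilon_2>0$. Choose $M_1$ with $\mathbb P(|\xi|>M_1)\le\varepsilon_2$. With probability at least $\varepsilon_2$, the variable $W^\perp$ is such that $r+W^\perp+\xi_0\cdot e\in\mathcal U$ for some $|\xi_0|\le M_1$.

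The density of $\xi$ is bounded below on the ball of radius $M_1+1$. Integrating in $\xi$ shows that $P_{0,\ell_0}(x,\cdot)\ge\varepsilon_3\operatorname{Leb}|_D$ for $x\in O$, with $\varepsilon_3>0$ uniform over these environments. The same holds near $y_0$, after shrinking $D$.

This proves the bound near $(x_0,y_0)$ at time $\ell_0$. It persists at later times, because Markov kernels contract $\|\cdot\|_1$. Cover $\{|x|,|y|\le L\}$ by finitely many such neighborhoods, and let $\ell$ be the largest of their times. ∎

The proof of the next lemma adapts the weighted-norm argument of Hairer and Mattingly [17]. Drift and minorization conditions in a random environment are also studied in [21].

**Lemma 10.** *There are $R$-measurable variables $a_{k,j}$, $k\le j$, such that*
$$
\|P_{k,j}(x,\cdot)-P_{k,j}(y,\cdot)\|_\Lambda\le a_{k,j}\,(\Lambda(x)+\Lambda(y))\qquad\text{for all }x,y,
$$
*and $\|a_{k,j}\|_{L^8}\le K\exp(-(j-k)^{2-2H}/K)$.*

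*Proof.* By stationarity we may take $k=0$. Put
$$
M_0=\frac{K_0\,\mathbb EA_0}{1-\theta},\qquad L=\frac{6(4M_0+1)}{1-\theta},
$$
and let $\ell$ be given by Lemma 9. By (12), the kernels $Q_i=P_{i\ell,(i+1)\ell}$ satisfy $Q_i\Lambda\le\theta\Lambda+U_i$, where
$$
U_i=K_0\sum_{l=1}^{\ell}\theta^{l-1}A_{(i+1)\ell-l},\qquad\mathbb EU_i\le M_0 .
$$
Call $i$ *good* if $U_i\le8M_0$. In that case each $A$ in the sum is at most $M=8M_0/(K_0\theta^\ell)$. Let $\varepsilon$ correspond to $M$ in Lemma 9, and set $\lambda=\varepsilon/L$.

*Step 1: contraction.* With $S=\Lambda(x)+\Lambda(y)$, we have
$$
\|Q_i(x,\cdot)-Q_i(y,\cdot)\|_{1+\lambda\Lambda}\le\|Q_i(x,\cdot)-Q_i(y,\cdot)\|_1+\lambda\theta S+2\lambda U_i .
$$
Divide by $2+\lambda S$. The quotient is always at most $1+\lambda U_i$. If $S\ge L$, it is at most $1-(1-\theta)\varepsilon/3+\lambda U_i$. If $S<L$ and $i$ is good, it is at most $1-2\varepsilon/3+\lambda U_i$.

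Let $\nu$ have total mass zero. Integrating these bounds against $\nu^+(dx)\nu^-(dy)/\nu^+(\mathbb R^d)$ gives
$$
\|\nu Q_i\|_{1+\lambda\Lambda}\le\exp\Big(\lambda U_i-\frac{\lambda(1-\theta)L}{3}\mathbf 1_{\{i\text{ good}\}}\Big)\|\nu\|_{1+\lambda\Lambda}.
$$
On the event $\Omega_q=\{\sum_{i<q}U_i\le4M_0q\}$, at least half of the indices $i<q$ are good. By the choice of $L$, the product of the first $q$ factors is then at most $e^{-\lambda q}$.

*Step 2: the probability of $\Omega_q$.* Put $G(R)=(\sum_{i<q}U_i)^{1/2}$. Using (9) with $c_k=|h_k|_\mu$, and then (7), we get
$$
G(R+h)-G(R)\le K\Big(\sum_{k<q\ell}|h_k|_\mu^2\Big)^{1/2}\le Kq^{H-1/2}|h|_R .
$$
By Markov's inequality, $G\le\sqrt{2M_0q}$ with probability at least $1/2$. Borell's inequality gives $\mathbb P(\Omega_q^c)\le\exp(-q^{2-2H}/K)$.

*Step 3: conclusion.* Let $q=\lfloor j/\ell\rfloor$ and $U^*=1+K_0\sum_{i<j}\theta^{j-1-i}A_i$. By (12), $P_{l,j}\Lambda\le U^*\Lambda$ for all $l\le j$. Use this with $l=q\ell$ on $\Omega_q$, and with $l=0$ on $\Omega_q^c$. We can then take
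$$
a_{0,j}=KU^*\big(e^{-\lambda q}+\mathbf 1_{\Omega_q^c}\big).
$$
The moments of $U^*$ are bounded uniformly in $j$, so Hölder's inequality completes the proof. ∎

#### Proof of Theorem 1

Let $\mathcal C=C(0,1;\mathbb R^d)$. We regard $D_c$ as a lower semicontinuous metric on the Polish space $\mathcal C^n$ of all sequences of blocks. By Kantorovich–Rubinstein duality for such metrics [31, Theorem 1.14], it suffices to compare the means of bounded Borel functions $F$ on $\mathcal C^n$ that are $1$-Lipschitz for $D_c$. Fix such an $F$, and put $c_k=0$ for $k\ge n$.

*Step 1: the influence of one block.* Define $R$-dependent functions by $F_n=F$ and
$$
F_k(\gamma_0,\dots,\gamma_{k-1})=\int F_{k+1}\big(\gamma_0,\dots,\gamma_{k-1},\Psi(\gamma_{k-1}(1),R_k+\delta z)\big)\,\mu(dz),
$$
where $\gamma_i\in\mathcal C$ and $\gamma_{-1}(1)$ stands for $x$. Then $F_0=\mathbb E[F(X)|R]$. We claim that
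$$
|F_{k+1}(\gamma_0,\dots,\gamma_k)-F_{k+1}(\gamma_0,\dots,\gamma_{k-1},0)|\le\Gamma_k(1+\|\gamma_k\|_\infty), \tag{13}
$$
where
$$
\Gamma_k=c_k+K\sum_{j>k}c_jA_j\,a_{k+1,j}.
$$

Replacing $\gamma_k$ by $0$ in the argument of $F$ costs at most $c_k(1+\|\gamma_k\|_\infty)$. It remains to change the starting point at time $k+1$ from $\gamma_k(1)$ to $0$. With the first $k+1$ blocks fixed, write $F$ as a constant plus $\sum_{j>k}G_j$, where
$$
G_j=F(\gamma_0,\dots,\gamma_{k-1},0,\dots,0,\gamma_j,\gamma_{j+1},\dots)-F(\gamma_0,\dots,\gamma_{k-1},0,\dots,0,0,\gamma_{j+1},\dots).
$$
The function $G_j$ does not involve blocks $k,\dots,j-1$, and $|G_j|\le c_j(1+\|\gamma_j\|_\infty)$. Let $g_j(y)$ be its mean, given $R$, for the solution started from $y$ at time $j$. By (11), $|g_j|\le Kc_jA_j\Lambda$. When the solution starts from $y$ at time $k+1$, the mean of $G_j$ is $P_{k+1,j}g_j(y)$. Lemma 10 now gives (13).

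Applied at time $0$, the same decomposition gives
$$
|\mathbb P_x(F)-\mathbb P_y(F)|\le K(\Lambda(x)+\Lambda(y))\sum_jc_j\,\mathbb E[A_ja_{0,j}],
$$
which proves (b). Lemma 10 also provides a summable sequence $(\tau_i)$, independent of $n$ and $c$, such that
$$
\|\Gamma_k\|_{L^4}\le\bar c_k:=\sum_{i\ge0}\tau_ic_{k+i}. \tag{14}
$$

*Step 2: changing the measure.* We may assume $0<\mathbf H(\mathbb Q|\mathbb P_x)<\infty$. Work on the space of Lemma 8, and let $Y$ be the solution driven by $(R_k+\delta\zeta_k)$. Since $R$ has its original law,
$$
\mathbb Q(F)-\mathbb P_x(F)=\sum_{k<n}\mathbb E\Delta_k,\qquad\Delta_k=F_{k+1}(Y^{[0]},\dots,Y^{[k]})-F_k(Y^{[0]},\dots,Y^{[k-1]}).
$$
The conditional mean $\mathbb E[\Delta_k|\mathcal G_k]$ is the integral against $\nu_k-\mu$ of the function
$$
z\mapsto F_{k+1}\big(Y^{[0]},\dots,Y^{[k-1]},\Psi(Y_k,R_k+\delta z)\big)-F_{k+1}\big(Y^{[0]},\dots,Y^{[k-1]},0\big).
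$$
By (11) and (13), this function is bounded in absolute value by $\Gamma_k(|Y_k|+KA_kN(z))$. Using (8) and $\|\nu_k-\mu\|_1\le2$, we obtain
$$
|\mathbb E[\Delta_k|\mathcal G_k]|\le K\Gamma_k\big(|Y_k|(\eta_k\wedge1)+A_k\eta_k\big). \tag{15}
$$

*Step 3: the position of the solution.* Iterating (11) gives
$$
|Y_k|\le\theta^k|x|+K\sum_{j<k}\theta^{k-j}A_jN(\zeta_j).
$$
Put $N_j=N(\zeta_j)/(1+\eta_j)$. By (8), $\mathbb E[N_j^2|\mathcal G_j]\le K$. Moreover,
$$
N(\zeta_j)(\eta_k\wedge1)\le N_j(\eta_k+\eta_j).
$$
The product $\Gamma_kA_j$ is $\mathcal G_0$-measurable, so (14) gives $\|\Gamma_kA_jN_j\|_{L^2}\le K\bar c_k$. Set $u_k=\|\eta_k\|_{L^2}$. From (15) and Cauchy–Schwarz,
$$
|\mathbb E\Delta_k|\le K\bar c_k\Big(\theta^k|x|u_k+\sum_{j\le k}\theta^{k-j}u_j\Big).
$$
Summing over $k$ and applying (10), we get
$$
|\mathbb Q(F)-\mathbb P_x(F)|\le K\sum_jc_j^*u_j\le K\|c^*\|_H\sqrt{\mathbf H(\mathbb Q|\mathbb P_x)},\qquad c_j^*=\theta^j|x|\bar c_j+\sum_{i\ge0}\theta^i\bar c_{j+i}.
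$$
The $r_{kl}$ are nonnegative and depend only on $k-l$. Hence shifting a nonnegative sequence to the left does not increase $\|\cdot\|_H$. The triangle inequality gives $\|c^*\|_H\le K(\|c\|_H+|x|\max_kc_k)$, which proves (a).

*Step 4: the limit law.* Write $X^x$ for the solution started at $x$. Let $s,t\ge0$, choose an integer $k\ge s$, and put $j=k+\lfloor t\rfloor$. Start one solution from $y$ at time $k-s$, and another from $x$ at time $k$. At time $k+t$ they have the laws of $X^y_{t+s}$ and $X^x_t$.

The position of the first solution at time $k$ has $L^2$ norm at most $K\Lambda(y)$, by (11). Given $R$, it is independent of $Z_k,Z_{k+1},\dots$. For $|V|\le\Lambda$, Lemma 10 and (11) therefore give
$$
|\mathbb EV(X^y_{t+s})-\mathbb EV(X^x_t)|\le K\|A_ja_{k,j}\|_{L^2}\,(\Lambda(x)+\Lambda(y)).
$$
Thus the laws of $X_t^x$ are Cauchy for $\|\cdot\|_\Lambda$, with a limit independent of $x$. Take $y=0$, let $s\to\infty$ and integrate in $t$ to obtain (c). ∎

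### 5.2. Optimality

*Proof of Theorem 3.* (a) With $\sigma^+=(\sigma^*\sigma)^{-1}\sigma^*$, we have
$$
B_{k+1}-B_k=\int_k^{k+1}\sigma^+(X_t)\,(dX_t-b(X_t)dt).
$$
As a limit of Riemann sums, this is a Borel function of $X^{[k]}$. Hence $F=\sum_kc_k\mathbf 1_{\{B^1_{k+1}>B^1_k\}}$ is a functional of $X$ that is $1$-Lipschitz for $D_c$. By (2) and the formula for Gaussian orthant probabilities,
$$
C\ge\operatorname{Var}F=\frac1{2\pi}\sum_{k,l}c_kc_l\arcsin r_{kl}\ge\frac{\|c\|_H^2}{2\pi}.
$$

(b) Sufficiency follows from Proposition 2(iii). Conversely, Theorem 1(b) with $c\equiv1$ implies
$$
\sum_k\|\operatorname{Law}(X^x_k)-\operatorname{Law}(X^y_k)\|_1<\infty .
$$
For some $k\ge1$ these two laws are therefore not mutually singular. They are carried by the universally measurable sets $\Phi_k(x,E_k)$ and $\Phi_k(y,E_k)$, which must then intersect. This is H2(a). ∎

### 5.3. Failure of the inequality $T_2$

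On the real line, $T_2$ forces the overshoot above a high level to be small [15]. We construct a solution for which a large overshoot has the same exponential cost as reaching the level. The reason is that the memory of the noise keeps pushing after the level is reached.

*Proof of Theorem 4.* Constants in this proof may also depend on $T$.

*Step 1: the construction.* Let $a_n=4^{n^2}$. Choose smooth functions $\psi$ on $\mathbb R$ and $\chi$ on $\mathbb R^2$, with values in $[0,1]$. We require $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$, while $\chi(x)=1$ for $|x|\le1$ and $\chi(x)=0$ for $|x|\ge2$. Set
$$
f(x)=\sum_{n\ge1}\psi(x_1+x_2-a_n)\,\chi\Big(\frac{x}{na_n}\Big).
$$
The terms have disjoint supports, so $0\le f\le1$ and all derivatives of $f$ are bounded.

Let $\varphi(r)=e^{-r}(1-r/2,\,1)$ and $Y_t(w)=\int_0^t\varphi(t-r)\cdot dw_r$. Variation of constants shows that $U=X^1+X^2$ satisfies
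$$
U_t=Y_t(B)+\varepsilon\int_0^te^{-(t-r)}f(X_r)\,dB^1_r .
$$
The variance $v(t)$ of $Y_t(B)$ satisfies
$$
v'(t)=2H(2H-1)\,\varphi(t)\cdot\int_0^t\varphi(r)(t-r)^{2H-2}dr .
$$
As $t\to\infty$, the integral equals $t^{2H-2}((1/2,1)+o(1))$. Thus $v'(t)<0$ for large $t$, and $v$ attains its maximum $v_*$ over $[0,\infty)$. Let $t_*>0$ be the first maximizer, and fix $T>t_*$.

Write $|\cdot|_B$ for the Cameron–Martin norm of $B$ on $[0,T]$. Put
$$
g_*(t)=\mathbb E[B_tY_{t_*}(B)]/v_*,\qquad y(t)=Y_t(g_*)=\mathbb E[Y_t(B)Y_{t_*}(B)]/v_* .
$$
Then $|g_*|_B^2=1/v_*$. By Cauchy–Schwarz, $y\le1=y(t_*)$, and $y<1$ on $[0,t_*)$. The derivative
$$
\dot g_*(t)=\frac{H(2H-1)}{v_*}\int_0^{t_*}\varphi(t_*-r)|t-r|^{2H-2}dr
$$
is continuous. Hence $y$ is $C^1$ and $y'(t_*)=0$.

Moreover, $\dot g_*^1(t_*)>0$. Indeed, as a function of $t$, the integral $\int_0^te^{-r}(1-r/2)r^{2H-2}dr$ first increases from $0$ and then decreases to $(3/2-H)\Gamma(2H-1)>0$. We can therefore choose $\iota,m_0>0$ such that $\dot g^1_*\ge m_0$ and $y>0$ on $[t_*-\iota,t_*+\iota]\subset(0,T)$, and
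$$
y(t_*+r)+\varepsilon m_0(1-e^{-r})\ge1+\varepsilon m_0r/2,\qquad0\le r\le\iota. \tag{16}
$$

*Step 2: rescaled limits.* Fix $M$ with $\mathbb P(\|B\|_\beta\le M)\ge1/2$. Let $x_n$ be the solution from $0$ driven by $w_n+a_ng_n$, where $\|w_n\|_\beta\le M$ and $|g_n|_B$ is bounded. We claim that every subsequence has a further subsequence along which $g_n\to g$ weakly and $(x_n^1+x_n^2)/a_n\to u$ uniformly, where
$$
u_t=Y_t(g)+\varepsilon\int_0^te^{-(t-r)}\varsigma_r\,\dot g^1_r\,dr. \tag{17}
$$
Here $0\le\varsigma\le1$, with $\varsigma=0$ a.e. on $\{u<1\}$ and $\varsigma=1$ a.e. on $\{u>1\}$.

By Lemma 6, $\|x_n\|_\infty=O(a_n)$. Split $[0,T]$ into $O(a_n)$ short intervals of length at most $1/a_n$. By (6), the $p$-variation of $x_n$ on each of them is $O(1)$. Then (5) gives
$$
\sup_t\Big|\int_0^t\sigma(x_n)\,dw_n\Big|=O(a_n^{1-\beta}).
$$
The map $g\mapsto\dot g$ from the Cameron–Martin space to $L^2$ is compact, because the kernel $|t-r|^{2H-2}$ defines a compact operator on $L^2(0,T)$.

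We can thus extract a subsequence along which $g_n\to g$ weakly, $\dot g_n\to\dot g$ in $L^2$, and $f(x_n)\to\varsigma$ weakly-$*$ in $L^\infty$. By the Arzelà–Ascoli theorem we may also assume that $x_n/a_n\to\xi$ uniformly. The limit solves
$$
\dot\xi=b(\xi)+(\dot g^1,\ \varepsilon\varsigma\dot g^1+\dot g^2),
$$
which gives (17).

At times where $u>1$, we have $f(x_n)=1$ for large $n$. At times where $u<1$ and $\xi\ne0$, we have $f(x_n)=0$ for large $n$, because $na_{n-1}/a_n\to0$. On $\{\xi=0\}$ we have $\dot g^1=0$ a.e., so we may set $\varsigma=0$ there. This proves the claim.

*Step 3: the cost of reaching the level.* Put
$$
G_n(\gamma)=\|(\gamma^1+\gamma^2-a_n)_+\|_{L^2(0,T)},\qquad p_n=\mathbb P_0(G_n>0).
$$
Let $r<v_*^{-1/2}$. If $|g|_B\le r$, a solution of (17) cannot reach $1$, since up to that time it equals $Y(g)\le r\sqrt{v_*}<1$. By Step 2, for large $n$, the functional $G_n$ vanishes on every solution driven by $w+a_ng$ with $\|w\|_\beta\le M$ and $|g|_B\le r$. Borell's inequality gives $p_n\le e^{-r^2a_n^2/2}$ for large $n$.

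*Step 4: the cost of overshooting.* Take $g=(1+\lambda)g_*$, with $\lambda>0$ so small that $(1+\lambda)y<1$ on $[0,t_*-\iota]$. Any solution of (17) equals $(1+\lambda)y$ on that interval. On $[t_*-\iota,t_*+\iota]$ the integrand in (17) is nonnegative, so $u_{t_*}\ge1+\lambda$.

As long as $u>1$ after $t_*$, we have $\varsigma=1$, and (16) gives $u_{t_*+r}\ge1+\varepsilon m_0r/2$. By continuity, this holds for all $r\le\iota$. Therefore $\|(u-1)_+\|_{L^2}\ge2\delta_0$, with $\delta_0>0$ independent of $\lambda$.

Let $\mathcal A_n=\{G_n\ge\delta_0a_n\}$ and $q_n=\mathbb P_0(\mathcal A_n)\le p_n$. By Step 2, for large $n$, every solution driven by $w+a_ng$ with $\|w\|_\beta\le M$ lies in $\mathcal A_n$. The Cameron–Martin formula and the symmetry of the ball give
$$
q_n\ge\tfrac12\exp\big(-(1+\lambda)^2a_n^2/(2v_*)\big).
$$
Letting $r\uparrow v_*^{-1/2}$ in Step 3 and $\lambda\downarrow0$, we conclude that $\log(p_n/q_n)=o(a_n^2)$.

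*Step 5: conclusion.* For large $n$, let
$$
\mathbb Q_n=(1-2p_n)\mathbb P_0+2p_n\mathbb P_0(\cdot\,|\,\mathcal A_n).
$$
Then $2p_n\le\mathbb Q_n(\mathcal A_n)\le3p_n$, and
$$
\mathbf H(\mathbb Q_n|\mathbb P_0)\le3p_n\log(1+2p_n/q_n)=o(p_na_n^2).
$$
Every coupling of $\mathbb Q_n$ and $\mathbb P_0$ gives mass at least $p_n$ to $\mathcal A_n\times\{G_n=0\}$. Since $G_n$ is $\sqrt2$-Lipschitz for $d_2$,
$$
W_2^{d_2}(\mathbb Q_n,\mathbb P_0)^2\ge\delta_0^2\,p_na_n^2/2 .
$$
Thus $T_2$ fails for $d_2$. It also fails for $d_\infty$, since $d_2\le\sqrt T\,d_\infty$. ∎

## 6. A remark on the scope of the results

Theorem 1 does not contain all of the contractive theory. The results of [28, 30] need only a Lipschitz drift, allow additive noises that violate (H2), and have constants independent of $x$. Our restriction $H>1/2$ is essential to Lemma 7: for $H<1/2$, the variance $n^{2H}$ of $B_n^1$ cannot dominate $\delta^2n$. We do not know whether $T_1$ holds for the metric $d_2$, with a constant of order $T^{2H-1}$, for every uniformly elliptic equation satisfying (H1).

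## Appendix: A covariance lemma

**Lemma 11.** *There are $\delta\in(0,1)$ and $K$, depending only on $H$, with the following property. For any finite family of step functions $\varphi_k$, supported in $I_k=[k,k+1)$ respectively,*

*(a) $\delta^2\sum_k\|\varphi_k\|_{\mathcal H}^2\le\|\sum_k\varphi_k\|_{\mathcal H}^2$;*

*(b) $|\langle\varphi_k,\varphi_l\rangle_{\mathcal H}|\le K\,r_{kl}\,\|\varphi_k\|_{\mathcal H}\|\varphi_l\|_{\mathcal H}$.*

*Proof.* It suffices to treat $m=1$. Let $s=H-1/2\in(0,1/2)$, and put
$$
[g]^2=\iint_{\mathbb R^2}\frac{|g(t)-g(r)|^2}{|t-r|^{1+2s}}\,dr\,dt .
$$
Up to constant factors, $[g]^2$ equals $\int|\xi|^{2s}|\hat g|^2d\xi$ and $\|\varphi\|_{\mathcal H}^2$ equals $\int|\xi|^{-2s}|\hat\varphi|^2d\xi$, where hats now denote Fourier transforms. By duality,
$$
\Big|\int\varphi g\Big|\le K\|\varphi\|_{\mathcal H}[g]\quad(g\in L^2),\qquad\|\varphi\|_{\mathcal H}\le K\sup\Big\{\int\varphi g:\ g\in C_c^\infty,\ [g]\le1\Big\}. \tag{18}
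$$
Since $s<1/2$, the fractional Hardy inequality [13] holds:
$$
\int_{\mathbb R}|g(t)|^2|t-a|^{-2s}dt\le K[g]^2,\qquad g\in C_c^\infty(\mathbb R),\ a\in\mathbb R .
$$

(a) By (18), choose $g_k\in C_c^\infty$ with $[g_k]\le\|\varphi_k\|_{\mathcal H}$ and $\|\varphi_k\|_{\mathcal H}^2\le K\int\varphi_kg_k$. Put $g=\sum_kg_k\mathbf 1_{I_k}$. Separate the pairs $(t,r)$ that lie in the same interval from the others. Hardy's inequality at the endpoints of each $I_k$ gives
$$
[g]^2\le\sum_k[g_k]^2+4\sum_k\int_{I_k}|g_k(t)|^2\int_{\mathbb R\setminus I_k}\frac{dr}{|t-r|^{1+2s}}\,dt\le K\sum_k[g_k]^2 .
$$
With $\varphi=\sum_k\varphi_k$, we conclude that
$$
\sum_k\|\varphi_k\|_{\mathcal H}^2\le K\int\varphi g\le K\|\varphi\|_{\mathcal H}\Big(\sum_k\|\varphi_k\|_{\mathcal H}^2\Big)^{1/2}.
$$

(b) A function $g\in C^1(\bar I_k)$ has a Lipschitz extension supported in $[k-1,k+2]$, with comparable norm. Hence (18) gives
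$$
\Big|\int\varphi_kg\Big|\le K\|\varphi_k\|_{\mathcal H}\|g\|_{C^1(\bar I_k)}. \tag{19}
$$
If $|k-l|\ge2$, the kernel $|t-r|^{2H-2}$ and its derivatives of order at most two are bounded by $K|k-l|^{2H-2}$ on $I_k\times I_l$. Applying (19) in each variable proves (b). If $|k-l|\le1$, use Cauchy–Schwarz. ∎
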